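# How Reliable Is Search in Random Stripes? Lower Bounds and Order-Optimal Directions for Planar Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study change detectors that project two planar samples of size $n$ onto $k$ random directions, chosen independently of the data, and test the projections separately under a union bound on false alarms. The distributions have bounded densities on the unit disk and differ by at least $\Delta$ in $\mathcal A$-distance over disks, stripes, or convex sets. For $k\le 1/(500\Delta)$ and all large $n\ge\Delta^{-8}$, we determine the minimax miss probability over all joint laws of the directions, up to a bounded prefactor and constants in the exponent. With $\lambda=k\Delta\log n$, the exponent has order $\lambda$ for $\lambda\le1$, $\lambda^2$ for $1\le\lambda\le k$, and $k\lambda$ for $\lambda\ge k$. Stratified directions attain this rate. Independent directions and a randomly rotated set of equally spaced directions attain only the exponent $\lambda$.**

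***Index Terms*— Nonparametric change detection, Random projections, Minimax lower bounds, Radon transform.**

## I. Introduction

A fusion center receives the locations of alarmed sensors at two times and must decide whether their distribution has changed. He, Ben-David, and Tong [1] approach this problem by searching a class $\mathcal A$ of regions for one whose empirical probability has moved. They prove that both error probabilities decay exponentially in the sample size.

Exhaustive search over disks is expensive, so they also propose Search in Random Stripes (SRS). It rotates the axes at random, projects the data onto both, and scans intervals in $O(n\log n)$ time. They observe that the rotation protects against unfavorable change patterns, and that further projections improve accuracy at a proportional cost.

Their exponential bound applies to SRS only conditionally, when the change is visible in one of the directions drawn. It does not bound the probability of drawing directions in which the change is hidden. We ask how small that probability can be made, and how the directions should be drawn.

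### A. Summary of Results

We assume bounded densities on a disk-shaped field. The change has size at least $\Delta$ over a class such as all disks or all stripes. The detector draws $k\le1/(500\Delta)$ directions from any joint law that does not depend on the data. It applies any test it likes to each projection and controls false alarms by a union bound. Put

$$\lambda=k\Delta\log n,\qquad \Psi(\lambda,k)=\lambda\max\{1,\min(\lambda,k)\}. \tag{1}$$

Our main result is that every such detector of size at most $1/2$ misses some change with probability at least a constant times $e^{-C\Psi(\lambda,k)}$. For fixed $k$ and $\Delta$, the miss probability therefore cannot decay faster than $n^{-Ck^2\Delta}$.

For large $n\ge\Delta^{-8}$, the bound is attained up to the constant in the exponent. It suffices to cut the set of directions into $k$ equal arcs and draw one direction independently from each.

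The two obvious extensions of SRS are to draw $k$ independent uniform directions and to rotate $k$ equally spaced directions together. In the same range, both have exponent of order $\lambda$ only. Stratification thus gains a factor of order $k$ in the exponent when $\log n\ge1/\Delta$, at no extra cost.

### B. Related Work and Organization

Cuesta-Albertos, Fraiman, and Ransford [2] proved that, under a moment condition, one random projection gives a consistent Kolmogorov-Smirnov test. Tran and Schreuder [3] give finite-sample power bounds for a sliced Wasserstein test with independent directions. Their separation is measured by an average over directions, whereas a change on one region can be confined to a narrow range of directions. Comparisons between sliced and unsliced distances are studied in [4].

For fixed directions, the closest work is in tomography. Logan [5] showed that $k$ projections resolve spatial frequencies up to order $k$, and Khalfin and Klebanov [6] bound the distance between smoothed densities with common projections. The recent paper [7] studies stability for a fixed set of directions in terms of the angular gap it leaves. The threshold $k\asymp1/\Delta$ is what these results lead one to expect, and we do not claim it as new. Our contribution is the rate below this threshold and the lower bound over all joint laws. To our knowledge, neither was known.

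We reduce the problem to sampling a polynomial at random points. Work on random sampling such as [8] uses enough points to recover the polynomial, while we have fewer points than its degree. The reduction uses the Chebyshev ridge functions of Logan and Shepp [9]. The idea that a band-limited function behaves like a low-degree polynomial on many small cells comes from Donnelly and Fefferman [10] and Kovrijkine [11]. Stratification itself is a standard Monte Carlo device.

Section II defines the problem and Section III states the theorems. Section IV gives the algorithm and four propositions, from which the Appendix derives the theorems. Sections V and VI give an example and an extension.

## II. The Problem Statement

### A. The Model

The field $X$ is the closed unit disk, and $P_0$ is the uniform distribution on it. The collections $S_1,S_2$ are independent, and $S_j$ consists of $n$ i.i.d. points from $P_j$.

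We fix a density bound $K\ge1$. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. Logarithms are natural.

### B. Distance Measures

Following [1], let $d_{\mathcal A}(P_1,P_2)=\sup_{A\in\mathcal A}|P_1(A)-P_2(A)|$. Throughout, $\mathcal A$ is any one of the following classes: half-planes, stripes of all orientations, rectangles of all orientations, disks of all centers and radii, or closed convex sets.

We use two properties of these classes. Their members are convex, and $d_{\mathcal A}$ is at least the distance over half-planes. For disks, the second property follows by letting the radius grow.

For $0<\Delta\le1$, let $\mathcal P(\Delta)$ be the set of pairs of distributions on $X$ with densities at most $K$ and $d_{\mathcal A}(P_1,P_2)\ge\Delta$.

Directions are indexed by $\theta\in\mathbb T=\mathbb R/\mathbb Z$, which we identify with $[0,1)$. Put $u_\theta=(\cos\pi\theta,\sin\pi\theta)$, and write $\|\theta\|$ for the distance to the nearest integer. Let $d_\theta$ be the distance over the stripes $\{x:a\le x\cdot u_\theta\le b\}$. Its empirical version is $d_\theta(S_1,S_2)$.

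### C. Designs and Detectors

**Design.** A design is a probability law $\mu$ for $\Theta=(\theta_1,\dots,\theta_k)\in\mathbb T^k$. It may depend on $n$ and $\Delta$. We single out three designs.

- *Independent:* the $\theta_i$ are i.i.d. uniform.
- *Fan:* $\theta_1$ is uniform on $[0,1/k)$ and $\theta_i=\theta_1+(i-1)/k$. SRS uses this design with $k=2$.
- *Stratified:* the $\theta_i$ are independent, and $\theta_i$ is uniform on the stratum $[(i-1)/k,\,i/k)$.

**Projection detector.** A projection detector draws $\Theta\sim\mu$ independently of the data. It computes scores $\psi_i\in[0,1]$, where $\psi_i$ is any measurable function of $\Theta$ and of the two samples projected onto $u_{\theta_i}$. It declares a change if $\sum_i\psi_i\ge1$. It has *size* $\alpha$ if

$$\sum_{i=1}^k \mathbb E[\psi_i\mid\Theta]\le\alpha\quad\text{whenever }P_1=P_2. \tag{2}$$

Its false alarm probability is then at most $\alpha$.

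For binary scores, (2) is the union bound. It holds for any detector that declares a change when one of $k$ per-direction tests does, provided its false alarm probability given $\Theta$ is at most $\alpha/k$. The definition thus covers the stripe algorithms of [1], with either of the two distances used there.

Let $\beta(\mu)$ be the infimum, over projection detectors with design $\mu$ and size $\alpha$, of the worst miss probability $P_M$ over $\mathcal P(\Delta)$. The probability is taken over both the data and $\Theta$.

## III. Performance Limits

In this section $\lambda$ and $\Psi$ are as in (1).

*Theorem 3.1 (Lower Bound for Every Design):* Let $1\le k\le1/(500\Delta)$, $n\ge\max(k,3)$, and $\alpha\le1/2$. Every design $\mu$ satisfies

$$\beta(\mu)\ge(1-\alpha-1/n)\,e^{-C\Psi(\lambda,k)}. \tag{3}$$

*Theorem 3.2 (Stratified Directions):* There is $n_0=n_0(K)$ with the following property. If $1\le k\le1/(500\Delta)$, $n\ge\max(n_0,\Delta^{-8})$, and $1/n\le\alpha\le1/2$, then the stratified design satisfies

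$$\beta(\mu)\le e^{-c\Psi(\lambda,k)}.$$

Algorithm SSS of Section IV-A achieves this bound with threshold $n^{-2/5}$.

*Theorem 3.3 (Independent and Fan Designs):* Under the assumptions of Theorem 3.2, the independent and fan designs satisfy

$$(1-\alpha-1/n)\,e^{-C\lambda}\le\beta(\mu)\le e^{-c\lambda}.$$

*Theorem 3.4 (Error Exponents):*

(a) Let $1\le k\le1/(500\Delta)$, and let $\mu$ not depend on $n$. There is a single pair in $\mathcal P(\Delta)$ on which every projection detector with design $\mu$ and size at most $1/2$ has

$$P_M\ge c_k\,n^{-16k^2\Delta}\qquad\text{for all }n,$$

where $c_k>0$ depends only on $k$.

(b) If $k\ge C/\Delta$, Algorithm SSS with a suitable threshold has false alarm probability at most $4ke^{-cn\Delta^6}$, and miss probability at most $4e^{-cn\Delta^6}$ on $\mathcal P(\Delta)$.

*Proofs:* Given in the Appendix.

We draw two consequences. First, the unconditional error exponent of a fixed design is zero until the number of projections reaches order $1/\Delta$. No better one-dimensional test can change this.

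Second, the theorems give the computational price of confidence. Take $n$ and $\alpha$ as in Theorem 3.2, with $n\le e^{1/\Delta}$. Suppose we require miss probability $e^{-b}$, where $2\le b\le c\log n$. The least number of projections then has order

$$\frac{\sqrt b}{\Delta\log n}\quad\text{for the best design},\qquad \frac{b}{\Delta\log n}\quad\text{for the independent and fan designs}.$$

## IV. The Algorithm and Its Analysis

### A. Search in Stratified Stripes (SSS)

Given a threshold $\epsilon$, Algorithm SSS has three steps:

1. Draw $\Theta$ from the stratified design.
2. Compute each $d_{\theta_i}(S_1,S_2)$ by the sort-and-scan procedure of [1].
3. Declare a change if one of these values exceeds $\epsilon$.

The running time is $O(kn\log n)$.

The Dvoretzky-Kiefer-Wolfowitz inequality [12] says that an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2nt^2}$. Taking $t=\epsilon/4$ for both samples gives, for each fixed $\theta$,

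$$\Pr\{|d_\theta(S_1,S_2)-d_\theta(P_1,P_2)|>\epsilon\}\le4e^{-n\epsilon^2/8}. \tag{4}$$

It remains to understand how $d_\theta(P_1,P_2)$ can vary with $\theta$.

### B. Changes and Their Profiles

**Profile.** A profile of degree $m$ is a function $Q(\theta)=|q(e^{2\pi\mathrm i\theta})|$ with $\max Q=1$, where $q$ is a complex polynomial of degree at most $m$. Let $\mathcal Q_m$ be the set of these profiles.

If $p$ is an even or odd polynomial of degree $j$, then $e^{\pi\mathrm ij\theta}p(x\cdot u_\theta)$ is a polynomial of degree at most $j$ in $e^{2\pi\mathrm i\theta}$. We call this the *parity property*.

The next two propositions show that changes of size $\Delta$ correspond to profiles of degree about $1/\Delta$.

*Proposition 4.1:* Let $m\ge1$ and $Q\in\mathcal Q_m$. There are distributions $P_1,P_2$ on $X$, with densities at most $2/\pi$, such that:

(i) $|P_1(H)-P_2(H)|\ge1/(8\pi(m+1))$ for some half-plane $H$;

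(ii) for every $\theta$ and $j=1,2$, the projections of $P_j$ and $P_0$ onto $u_\theta$ are within total variation distance $Q(\theta)^2/2$.

*Proof:* Choose $\theta^*$ with $Q(\theta^*)=1$. Let $\Phi$ be the Fejér kernel of degree $m$ on $\mathbb T$. It is nonnegative, has integral 1, and has maximum $\Phi(0)=m+1$. Put

$$w(t)=Q(t)^2\,\Phi(t-\theta^*).$$

This is a nonnegative trigonometric polynomial of degree at most $2m$, with $\int w\le1$.

Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind, and let $N=4m+2$. For $x\in X$ define

$$f(x)=\frac1\pi\int_0^1w(t)\,T_N(x\cdot u_t)\,dt.$$

Then $|f|\le1/\pi$.

We compute the integral $f_\theta(\cos a)$ of $f$ over the chord $x\cdot u_\theta=\cos a$, where $0\le a\le\pi$. Put $\varphi=\pi(t-\theta)$. Along the chord, $x\cdot u_t=\cos a\cos\varphi+y\sin\varphi$ with $|y|\le\sin a$. Since $T_{j+1}'=(j+1)U_j$, the integral of $U_j(x\cdot u_t)$ over the chord is

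$$\frac{\cos((j+1)(a-\varphi))-\cos((j+1)(a+\varphi))}{(j+1)\sin\varphi}
=\frac{2\sin((j+1)a)}{j+1}\cdot\frac{\sin((j+1)\varphi)}{\sin\varphi}.$$

For even $j$, the last factor is the Dirichlet kernel of degree $j/2$ at $t-\theta$. It reproduces $w$ when $j\ge4m$. As $2T_N=U_N-U_{N-2}$, we obtain

$$f_\theta(\cos a)=\frac{w(\theta)}\pi\left[\frac{\sin((N+1)a)}{N+1}-\frac{\sin((N-1)a)}{N-1}\right]. \tag{5}$$

Multiplying by $\sin a$ and integrating over $[0,b]$ gives

$$\int_{x\cdot u_\theta\ge\cos b}f=\frac{w(\theta)}\pi\left[\frac{\sin Nb}{N^2-1}-\frac{\sin((N+2)b)}{2(N+1)(N+2)}-\frac{\sin((N-2)b)}{2(N-1)(N-2)}\right].$$

The case $b=\pi$ shows that $\int f=0$. Hence $1/\pi+f$ and $1/\pi-f$ are densities, and they define $P_1$ and $P_2$.

At $b=\pi/2+\pi/(2N)$ we have $\sin Nb=-1$ and $\sin((N\pm2)b)=\cos(\pi/N)>0$. The bracket then has absolute value at least $N^{-2}$. With $\theta=\theta^*$, the change on this half-plane is at least $2(m+1)/(\pi N^2)$, which proves (i).

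By (5), the distance in (ii) is

$$\frac12\int_{-1}^1|f_\theta|\le\frac{2w(\theta)}{\pi(N-1)}\le\frac{2(m+1)}{\pi(4m+1)}Q(\theta)^2\le\frac{Q(\theta)^2}2.\qquad\blacksquare$$

For this pair, the law of the $2n$ points projected onto $u_\theta$ is within total variation $nQ(\theta)^2$ of its law under $(P_0,P_0)$. By (2) and Markov's inequality, every projection detector of size $\alpha$ satisfies

$$\Pr\{\text{change declared}\mid\Theta\}\le\alpha+n\sum_{i=1}^kQ(\theta_i)^2. \tag{6}$$

*Proposition 4.2:* There are constants $c_1,C_1>0$, depending only on $K$, with the following property. For every $(P_1,P_2)\in\mathcal P(\Delta)$ there is $Q\in\mathcal Q_m$, with $m=\lceil C_1/\Delta\rceil$, such that

$$d_\theta(P_1,P_2)\ge c_1\Delta^3Q(\theta)\qquad\text{for all }\theta.$$

*Proof:* Let $f$ be the difference of the densities, so that $|f|\le K$ and $\|f\|_1\le2$. Choose a convex $A\subseteq X$ with $|\int_Af|\ge\Delta/2$. Each line meets $A$ in an interval, so $\|1_A(\cdot+y)-1_A\|_1\le4|y|$.

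Fix a real Schwartz function $\kappa$ of integral 1 whose Fourier transform is supported in the unit disk. Put $\kappa_R(x)=R^2\kappa(Rx)$. Then $\|1_A-1_A*\kappa_R\|_1\le C/R$. Take $R\ge1$ to be a sufficiently large constant times $1/\Delta$. By Plancherel's theorem and the Cauchy-Schwarz inequality,

$$\frac\Delta4\le\left|\int f\cdot(1_A*\kappa_R)\right|\le C\,\|1_A\|_2\|\kappa_R\|_2\max_{|\xi|\le R}|\hat f(\xi)|\le CR\max_{|\xi|\le R}|\hat f(\xi)|.$$

Hence there are $\rho\in[0,R]$, a direction $\theta_0$, and a function $g(s)$ equal to $\cos\rho s$ or $\sin\rho s$, such that

$$\left|\int f(x)\,g(x\cdot u_{\theta_0})\,dx\right|\ge2c_0\Delta^2,\qquad c_0=c_0(K)>0.$$

Let $p$ be the Taylor polynomial of $g$ at 0 of order $m$. On $[-1,1]$, both $|p-g|$ and $|p'-g'|$ are at most $R^{m+1}/m!\le R(eR/m)^m$. If $C_1$ is large enough, this is at most $\min(1,c_0\Delta^2/2)$. Then $|p'|\le2R$ on $[-1,1]$, and

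$$G(\theta)=\int f(x)\,p(x\cdot u_\theta)\,dx$$

satisfies $|G(\theta_0)|\ge c_0\Delta^2$.

The function $s\mapsto\int_{x\cdot u_\theta\le s}f$ vanishes at $s=\pm1$ and is bounded in absolute value by $d_\theta(P_1,P_2)$. Integration by parts gives $|G(\theta)|\le4R\,d_\theta(P_1,P_2)$. By the parity property, $Q=|G|/\max|G|$ belongs to $\mathcal Q_m$, and it satisfies the claim. ∎

### C. Hiding a Profile from Random Directions

For $L>0$ define

$$V(\mu)=\sup_{Q\in\mathcal Q_m}\mu\{Q(\theta_i)\le e^{-L}\text{ for all }i\},\qquad \Lambda=\frac{kL}m.$$

The lower bound on $V(\mu)$ combines two devices. A Chebyshev polynomial makes the profile small outside an arc of length about $L/m$. About $\min(\Lambda,k)$ directions fall in that arc, and we guess their positions and place multiple zeros there. Each guess succeeds with probability $e^{-O(\Lambda)}$.

*Proposition 4.3:* Let $m\ge18k$ be even and let $L\ge2$. Every design satisfies

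$$V(\mu)\ge e^{-355\,\Psi(\Lambda,k)}.$$

The independent and fan designs satisfy $V(\mu)\ge e^{-710\Lambda}$.

*Proof:* Put $\gamma=L/m=\Lambda/k$. We first construct $W\in\mathcal Q_{m/2}$ with

$$W(0)=1,\qquad W(\theta)\le e^{-L}\ \text{ whenever }\|\theta\|>\gamma. \tag{7}$$

If $\gamma\ge1/2$, take $W=1$. Otherwise take

$$W(\theta)=\frac{|T_{m/2}(\cos\pi\theta/\cos\pi\gamma)|}{T_{m/2}(1/\cos\pi\gamma)},$$

which is a profile by the parity property. The numerator is at most 1 when $\|\theta\|>\gamma$. Since $\sec a+\tan a\ge e^a$ on $[0,\pi/2)$, the denominator is at least $\frac12e^{\pi L/2}\ge e^L$. This gives (7).

*Case $\Lambda\le1/4$.* Let $t$ be uniform on $\mathbb T$. For each fixed $\Theta$, all the $\theta_i$ are farther than $\gamma$ from $t$ with probability at least $1-2\Lambda\ge e^{-4\Lambda}$. By Fubini's theorem, some fixed $t$ has this property with $\mu$-probability at least $e^{-4\Lambda}$. Take $Q=W(\cdot-t)$.

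*Case $\Lambda>1/4$.* Set

$$\ell=\min(k,\lfloor8\Lambda\rfloor),\qquad h=\lceil1/\gamma\rceil,\qquad r=\left\lfloor\frac m{18k}\right\rfloor,\qquad \omega=\frac{e^{-L/r}}{2^\ell\pi}.$$

Then $\ell h\le8\Lambda/\gamma+k=9k$, so $\ell hr\le m/2$. Also $r\ge m/(36k)$, so

$$-\log(2\omega)=L/r+\ell\log2+\log(\pi/2)\le44\Lambda.$$

Draw $t,s_1,\dots,s_\ell$ independently and uniformly from $\mathbb T$. Call $\Theta$ *covered* if every $i$ satisfies

$$\|\theta_i-t\|>2\gamma\qquad\text{or}\qquad\|h\theta_i-s_j\|\le\omega\ \text{ for some }j.$$

Fix $\Theta$. The expected number of indices with $\|\theta_i-t\|\le2\gamma$ is at most $4\Lambda$. With probability at least $1/2$, there are at most $\ell$ such indices. Given such a $t$, assign a different $s_j$ to each of them. It follows that $\Theta$ is covered with probability at least

$$\tfrac12(2\omega)^\ell\ge\tfrac12e^{-44\Lambda\ell}\ge e^{-355\Psi(\Lambda,k)}.$$

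The last step uses $\ell\le8\min(\Lambda,k)$ and $\log2\le3\Lambda$. By Fubini's theorem, we may fix $t,s_1,\dots,s_\ell$ so that the covered $\Theta$ have at least this $\mu$-measure.

Now define

$$Z(\theta)=\prod_{j=1}^{\ell}\left|e^{2\pi\mathrm ih\theta}-e^{2\pi\mathrm is_j}\right|^r.$$

This is the modulus on the unit circle of a monic polynomial of degree $\ell hr\le m/2$, so $\max Z\ge1$. Since $Z$ has period $1/h$, it has a maximum point $t^*$ with $\|t^*-t\|\le\gamma$. Therefore

$$Q(\theta)=W(\theta-t^*)\,Z(\theta)/Z(t^*)$$

belongs to $\mathcal Q_m$.

Suppose $\Theta$ is covered. If $\|\theta_i-t\|>2\gamma$, then $Q(\theta_i)\le e^{-L}$ by (7). Otherwise $Q(\theta_i)\le Z(\theta_i)\le(2^\ell\pi\omega)^r=e^{-L}$. This proves the first claim.

For the second claim, apply the first to a single uniform direction, noting that $\Psi(x,1)=x$. For every even $m'\ge18$, we obtain $Q_0\in\mathcal Q_{m'}$ that is at most $e^{-L}$ on a set of measure at least $e^{-355L/m'}$. For the independent design, take $m'=m$ and $Q=Q_0$. For the fan, take $m'=2\lfloor m/(2k)\rfloor\ge m/(2k)$ and $Q(\theta)=Q_0(k\theta)$. This profile has the same value at all $k$ directions of the fan. ∎

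The converse uses Pólya's inequality [13]. If $p$ is monic of degree $\nu\ge1$ with real roots, then $\{x\in\mathbb R:|p(x)|\le a\}$ has measure at most $4a^{1/\nu}$.

*Proposition 4.4:* Let $m,k\ge1$ and $L>0$. The stratified design satisfies $V(\mu)\le e^{-c\Psi(\Lambda,k)}$ for an absolute constant $c>0$. The independent and fan designs satisfy $V(\mu)\le e^{-\Lambda/2800}$.

*Proof:* Let $Q\in\mathcal Q_m$ come from the polynomial $q$, and let $Q(\theta^*)=1$. The entire function

$$F(\zeta)=e^{-\pi\mathrm im\zeta}\,q\big(e^{2\pi\mathrm i(\theta^*+\zeta)}\big)$$

has $|F(0)|=1$. The bound $|q(z)|\le\max(1,|z|)^m$ gives $|F(\zeta)|\le e^{\pi m|\operatorname{Im}\zeta|}$. For real $t$, put $g(t)=-\log Q(\theta^*+t)=-\log|F(t)|\ge0$.

*A local estimate.* Let $R>0$, and let $a_1,\dots,a_\nu$ be the zeros of $F$ in $|\zeta|<2R$, with multiplicity. Jensen's formula on the circle of radius $2eR$ gives $\nu\le2e\pi mR\le18mR$. Form the Blaschke product

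$$B(\zeta)=\prod_j\frac{2R(\zeta-a_j)}{4R^2-\bar a_j\zeta}.$$

The function $2\pi mR-\log|F/B|$ is harmonic and nonnegative in $|\zeta|<2R$, and it is at most $2\pi mR$ at 0. By Harnack's inequality it is at most $6\pi mR$ on $|\zeta|\le R$.

Write $x_j=\operatorname{Re}a_j$. On $[-R,R]$, the $j$th factor of $B$ has modulus at least $|t-x_j|/(3R)$. Hence, on this interval,

$$g(t)\le13mR+v(t),\qquad v(t)=\sum_{j=1}^\nu\log\frac{3R}{|t-x_j|}. \tag{8}$$

Each term of $v$ is nonnegative on $[-R,R]$ and has mean at most $1+\log3$ there. Thus $v$ has mean at most $38mR$, and $g$ has mean at most $51mR$.

*Case $\Lambda\le1400$.* Take $R=\Lambda/(2800k)\le1/(2k)$. The mean of $g$ on $[-R,R]$ is below $L/2$. So $Q>e^{-L}$ on a set $E$ of measure at least $R$, contained in an arc of length $1/k$.

The fan avoids $E$ with probability $1-k|E|$. The stratified design avoids it with probability $\prod_I(1-k|E\cap I|)$, where $I$ runs over the strata. Both are at most $e^{-kR}=e^{-\Lambda/2800}$. This suffices because $\Psi(\Lambda,k)\le1400\Lambda$.

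*Case $\Lambda>1400$.* Take $J=\min(k,\lfloor\Lambda/700\rfloor)$ and $R=J/k$, so that $mR\le L/700$. Consider $J$ cyclically consecutive strata, starting with the one containing $\theta^*$. In the coordinate $t$, they are disjoint intervals of length $1/k$ in $[-R,R]$.

For such an interval $I$, call $x_j$ *near* if $\operatorname{dist}(x_j,I)<1/k$. Let $\nu_I$ count the near $x_j$, and let $v_I$ be the mean of $v$ on $I$. Then

$$\sum_I\nu_I\le3\nu\le54Jm/k,\qquad\sum_Iv_I\le k\int_{-R}^Rv\le76JmR.$$

By Markov's inequality, at least $J/2$ of the intervals satisfy both $\nu_I\le216m/k$ and $v_I\le304mR$. Call these intervals *good*.

In a good interval $I$, choose $t'$ with $v(t')\le304mR$, and let $t\in I$. If $x_j$ is not near, then $|t'-x_j|\le2|t-x_j|$. If it is near, then $|t'-x_j|\le2/k$. Comparing $v(t)$ with $v(t')$ in (8) gives

$$g(t)\le317mR+\nu\log2+\sum_{\text{near}}\log\frac1{k|t-x_j|}\le\frac L2+\sum_{\text{near}}\log\frac1{k|t-x_j|}.$$

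Thus $g(t)\ge L$ forces $\prod_{\text{near}}|kt-kx_j|\le e^{-L/2}$. This is impossible if $\nu_I=0$. Otherwise, Pólya's inequality shows that it holds on a fraction of $I$ that is at most

$$4e^{-L/(2\nu_I)}\le4e^{-\Lambda/432}\le e^{-\Lambda/864}.$$

The stratified design samples the good intervals independently, which gives the bound $e^{-J\Lambda/1728}$. This suffices because $J\ge\min(\Lambda,k)/1400$. The fan has a uniformly distributed direction in any one good interval, which gives $e^{-\Lambda/864}$.

Finally, the fan bound with $k=1$ shows that $\{Q\le e^{-L}\}$ has measure at most $e^{-L/(2800m)}$. Taking the $k$th power gives the bound for the independent design. ∎

## V. An Example

The construction is explicit for the original two-direction SRS. Fix an integer $r\ge1$ and apply Proposition 4.1 to $Q(\theta)=|\sin2\pi\theta|^r$, which has degree $2r$. The two densities are polynomials bounded by $2/\pi$ on $X$. Their probabilities differ by at least $1/(8\pi(2r+1))$ on a half-plane.

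The profile takes the same value in perpendicular directions. With probability at least $\frac2\pi(8n)^{-1/(2r)}$, both directions of SRS have $Q^2\le1/(8n)$. By (6), every version of SRS with size at most $1/2$ in the sense of (2) has

$$P_M\ge\frac1{2\pi}(8n)^{-1/(2r)}\qquad\text{for all }n.$$

On the same pair, exhaustive search over disks with a suitable fixed threshold has exponentially small errors, by [1, Theorem 3.1].

## VI. Extension to Single-Coordinate Reports

Suppose that, to save communication, each sensor reports only its coordinate along one of the $k$ directions. The assignment of directions to sensors is fixed in advance. The restriction to separate scores can then be dropped.

*Proposition 6.1:* In this model, under the assumptions of Theorem 3.1, consider any detector whose false alarm probability given $\Theta$ is at most $\alpha$. Its worst miss probability is at least the right side of (3).

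*Proof:* Given $\Theta$, the $2n$ reports are independent. For the pair in Proposition 4.1, their joint law is within total variation $n\max_iQ(\theta_i)^2$ of the law under $(P_0,P_0)$. So (6) holds, and the proof of Theorem 3.1 uses no other property of the detector. ∎

## VII. Conclusion

For projection detectors in the plane, the joint law of the directions determines the order of the miss exponent, and stratification gives the best possible order. Table I collects the rates.

**TABLE I.** Order of the miss exponent, under the assumptions of Theorem 3.2

| Sample size | Independent or fan | Stratified (best possible) |
|---|---|---|
| $\log n\le1/(k\Delta)$ | $k\Delta\log n$ | $k\Delta\log n$ |
| $1/(k\Delta)\le\log n\le1/\Delta$ | $k\Delta\log n$ | $(k\Delta\log n)^2$ |
| $\log n\ge1/\Delta$ | $k\Delta\log n$ | $k^2\Delta\log n$ |

We have not optimized the constants or the condition $n\ge\max(n_0,\Delta^{-8})$, so the upper bounds describe scaling and do not give practical sample sizes. The lower bounds do not cover directions chosen from the data, or detectors that combine several projections of the same points in an arbitrary way.

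## Appendix

For the lower bounds, let $m$ be the largest even integer with $8\pi(m+1)\Delta\le1$. The condition $1\le k\le1/(500\Delta)$ gives

$$m\ge18k,\qquad m\ge\frac1{8\pi\Delta}-3\ge\frac1{30\Delta}. \tag{9}$$

For this $m$, every pair from Proposition 4.1 lies in $\mathcal P(\Delta)$. We also use that $\Psi(x,k)$ increases in $x$ and that $\Psi(ax,k)\le a^2\Psi(x,k)$ for $a\ge1$.

### A. Proof of Theorem 3.1

Take $L=2\log n\ge2$. By (9), $\Lambda\le60\lambda$. Given $Q\in\mathcal Q_m$, use the pair from Proposition 4.1. If $Q(\theta_i)\le e^{-L}$ for all $i$, then (6) bounds the conditional probability of declaring a change by $\alpha+kn^{-3}\le\alpha+1/n$. Hence

$$\beta(\mu)\ge(1-\alpha-1/n)\,V(\mu). \tag{10}$$

Proposition 4.3 now gives (3). ∎

### B. Proof of Theorem 3.2

Let $\epsilon=n^{-2/5}$, and let $\psi_i$ be the indicator of $d_{\theta_i}(S_1,S_2)>\epsilon$. By (4), the size is at most $4ke^{-n^{1/5}/8}$. Since $k\le n^{1/8}$, this is at most $1/n$ when $n_0$ is large.

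Given a pair in $\mathcal P(\Delta)$, take $Q$ and $m=\lceil C_1/\Delta\rceil$ from Proposition 4.2. Put $L=(\log n)/80$, so that $\Lambda\ge c\lambda$. If $Q(\theta_i)>e^{-L}$ for some $i$, then $\Delta\ge n^{-1/8}$ gives, for large $n_0$,

$$d_{\theta_i}(P_1,P_2)>c_1n^{-31/80}\ge2\epsilon.$$

By (4) and Proposition 4.4,

$$P_M\le V(\mu)+4e^{-n^{1/5}/8}\le e^{-y}+4e^{-n^{1/5}/8},\qquad y=c\Psi(\lambda,k). \tag{11}$$

It remains to absorb the last term. We have

$$n^{-1/8}\le\lambda\le\Psi(\lambda,k)\le k\lambda\le n^{1/8}\log n. \tag{12}$$

For large $n_0$ it follows that

$$e^{-y/2}-e^{-y}\ge\tfrac12ye^{-y}\ge4e^{-n^{1/5}/8}.$$

Therefore $P_M\le e^{-y/2}$. ∎

### C. Proof of Theorem 3.3

The lower bound follows from (10) and the second claim of Proposition 4.3. For the upper bound, use the scores of Appendix B with the given design. Proposition 4.4 gives (11) with $y=c\lambda$. By (12), the last term is absorbed in the same way. ∎

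### D. Proof of Theorem 3.4

(a) Split $[0,1)^k$ into $2^k$ half-open dyadic cubes, keep one of largest $\mu$-measure, and repeat inside it. The cube kept at level $j$ has measure at least $2^{-jk}$. The closures of these cubes meet in a point $(s_1,\dots,s_k)$, and

$$\mu\{\|\theta_i-s_i\|\le\omega\text{ for all }i\}\ge(\omega/2)^k\qquad(0<\omega\le1). \tag{13}$$

Take $m$ as in (9) and $r=\lfloor m/k\rfloor$. Then $r\ge18m/(19k)$, so $k/(2r)\le16k^2\Delta$. Let $Q\in\mathcal Q_m$ be the function

$$\prod_{i=1}^k|e^{2\pi\mathrm i\theta}-e^{2\pi\mathrm is_i}|^r$$

divided by its maximum, which is at least 1. The pair that Proposition 4.1 assigns to $Q$ does not depend on $n$.

Put $\omega=(4kn)^{-1/(2r)}/(2^k\pi)$. On the event in (13), every $i$ has $Q(\theta_i)^2\le(2^k\pi\omega)^{2r}=1/(4kn)$. By (6), the conditional miss probability is then at least $1/4$. Hence

$$P_M\ge\tfrac14(\omega/2)^k\ge c_k\,n^{-16k^2\Delta}.$$

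(b) Take $Q$ and $m$ from Proposition 4.2, and suppose $k\ge4\pi m$. Bernstein's inequality gives $|q'|\le m$ on the unit circle, so $Q$ is $2\pi m$-Lipschitz. The direction drawn from a stratum containing a maximum of $Q$ therefore has $Q(\theta_i)\ge1/2$. For that direction, $d_{\theta_i}(P_1,P_2)\ge c_1\Delta^3/2$. Both bounds follow from (4) with $\epsilon=c_1\Delta^3/5$. ∎
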